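# The smallest detectable strength of an additive component under hidden confounding with exchangeable covariates

Claude

*Autonomous unpublished manuscript*

We study variable selection in an additive model whose response and $d$ covariates are all driven by a hidden variable. The covariates are conditionally independent, with densities bounded above and below, and their reactions to the hidden variable are drawn independently from one population. No dimension, smoothness, linearity or stationarity is imposed on the confounding. The additive components have $p$ bounded derivatives, and each may depend on how its covariate reacts. We prove that the smallest strength (squared $L_2$ norm) detectable from $n$ observations has order

$$d^{-1}+\{n\min(n,d)\}^{-2p/(4p+1)},$$

up to a factor $\log^5(en/d)$ in the second term when $d<n$. There are thus three regimes, and the unconfounded testing rate is attainable if and only if $d$ is at least of order $n$. The upper bound comes from ranking modified empirical strengths, all computed from two linear systems. The lower bound uses information percolation. For sub-Gaussian loadings and a bounded number of significant variables, the same strengths give exact selection at the cost of a factor $\log^2 d$, provided $\log d=o(n^{1/5})$.

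Keywords: additive model; empirical strength; hidden confounding; information percolation; minimax testing; variable selection

AMS Subject Classification: 62G08; 62G10; 62C20

## 1. Introduction

Variable selection is often carried out on observational data, in which an unrecorded factor such as ancestry, a laboratory batch or the state of the economy moves many covariates together with the response. An irrelevant variable can then look significant, and a significant one can be masked. It is therefore important to know how strong a variable must be before any method can recognise it.

The additive model (Stone 1985) is a standard setting for nonparametric selection; see Huang and Yang (2004) and Huang, Horowitz, and Wei (2010). Yang, Xue, and Yang (2016) introduced CUREST, which performs one spline fit, orders the components by their empirical strengths and cuts the list with a cumulative ratio. Their consistency theorem requires strengths bounded away from zero and, with their choice of knots, $d\ll\log n$. They close by warning that the method may fail under serious confounding.

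Without confounding, the limits of detection are well understood. A component of smoothness $p$ can be detected at strength $n^{-4p/(4p+1)}$, well below the estimation error $n^{-2p/(2p+1)}$ (Ingster and Suslina 2003). Selection in the white noise model costs only logarithmic factors more (Ingster and Stepanova 2014).

With confounding, the closest work is Scheidegger, Guo, and Bühlmann (2023), who extend spectral deconfounding (Ćevid, Bühlmann, and Meinshausen 2020) to additive models. In a Gaussian linear factor model with $p=2$, they screen components whose strength is much larger than $(\log d/n)^{4/5}$, and they note that the optimal estimation rate is unknown. Parametric effects are treated by Guo, Ćevid, and Bühlmann (2022) and Wang and Shah (2025). For nonlinear confounding, Grimmer, Knox, and Stewart (2023) prove consistency as $d\to\infty$, Feng (2020) and Deaner, Hsiang, and Zeleneev (2026) estimate treatment effects in smooth factor models, and Nava, Bühlmann, and Sigrist (2026) propose a kernel method. Miao, Geng, and Tchetgen Tchetgen (2018) and Wu et al. (2025) construct tests from designated proxies. To our knowledge, no detection boundary has been established for a nonparametric component when the confounder is seen only through the other covariates.

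We determine this boundary for exchangeable covariates, under the assumptions of Sections 2 and 3.

| Number of covariates | Smallest detectable strength |
|---|---|
| $d\le n^{2p/(2p+1)}$ | $d^{-1}$ |
| $n^{2p/(2p+1)}<d<n$ | $(nd)^{-2p/(4p+1)}$, up to $\log^5(en/d)$ |
| $d\ge n$ | $n^{-4p/(4p+1)}$ |

For $p=2$ and $d\ge n$, the rate is $n^{-8/9}$, whatever the form of the confounder. Our assumptions and those of Scheidegger et al. (2023) are not nested: they allow fixed loadings and correlated Gaussian errors, whereas we allow confounding of any dimension and shape.

The middle regime is the main new phenomenon. One might expect the boundary to be the unconfounded rate plus an identification error $d^{-1}$. Inside the middle regime it exceeds both by a power of $n$. The reason is a spectral threshold. A factor that loads with strength $\lambda$ on each covariate produces an eigenvalue $d\lambda$ among $dJ$ spline features, and principal components miss it below $(dJ/n)^{1/2}$ (Baik, Ben Arous, and Péché 2005). This alone does not give a lower bound, because the response also carries information about the factor. We construct a chain of factors along which that information dies out. We then show that a true effect cannot be told from a change of loadings, using the information percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020).

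Section 2 sets out the model and Section 3 defines the empirical strengths. Section 4 contains the results on detection and selection, Section 5 summarises the computation, and Section 6 lists what remains open. Proofs are collected in the appendix.

## 2. The model

We observe $\{(Y_t,\mathbf X_t)\}_{t=1}^n$ with $\mathbf X_t=(X_{t1},\dots,X_{td})\in[0,1]^d$. The hidden variables $\mathbf H=(H_1,\dots,H_n)$ take values in an arbitrary measurable space and may have any joint law. Covariate $l$ has a hidden *type* $\theta_l$, which plays the role of a vector of factor loadings. The types are iid and independent of $\mathbf H$. Given $\mathbf H$ and the types, all the $X_{tl}$ are independent, and

$$X_{tl}\ \text{has density}\ f(\cdot\mid H_t,\theta_l).\tag{1}$$

This is the form taken by row and column exchangeable arrays (Aldous 1981), except that the rows need not be exchangeable here. We call $(\theta_l,X_{1l},\dots,X_{nl})$ *column* $l$.

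The response satisfies

$$Y_t=\sum_{l\in S}m_l(X_{tl})+g(H_t),\qquad \int_0^1m_l=0,\tag{2}$$

where $S$ is the nonrandom set of significant variables. The term $g(H_t)$ includes the intercept and the noise, since $H_t$ may have coordinates on which $f$ does not depend. We put $m_l=0$ for $l\notin S$ and define the strength $\lambda_l=\int_0^1m_l^2$. The functions $f$ and $g$ and the laws of the hidden quantities are unknown.

The function $m_l$ may depend measurably on $\theta_l$. Thus we do not assume that the effect of a covariate is unrelated to its loadings. Theorem 4.4 concerns the narrower model in which $m_l$ is nonrandom.

We write $|\cdot|$ for the Euclidean norm, $v^*$ for the conjugate transpose, and $d_*=\min(n,d)$.

## 3. Additive spline estimation

Let $p\ge1$ be an integer. Let $B=(B_1,\dots,B_J)^{\mathsf T}$ be an orthonormal basis, in $L_2[0,1]$, of a space of splines of degree $p-1$ with equally spaced knots. Let $\Phi_l$ be the $n\times J$ matrix with rows $B(X_{tl})^{\mathsf T}$, and let $K_l$ be $\Phi_l\Phi_l^{\mathsf T}$ with its diagonal set to zero.

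Split $\{1,\dots,d\}$ into two fixed halves whose sizes differ by at most one, and let $D(l)$ be the half containing $l$. With $\mathrm i=\sqrt{-1}$, define the *empirical strength*

$$\hat\lambda_l=\frac{z^*K_lz}{n^2},\qquad z=\Big(I+\frac{\mathrm i}{\gamma}\sum_{j\notin D(l)}K_j\Big)^{-1}\mathbf Y,\qquad \gamma=A\{n+d+(ndJ)^{1/2}\},\tag{3}$$

where $\mathbf Y=(Y_1,\dots,Y_n)^{\mathsf T}$ and $A$ is a constant. The number $\hat\lambda_l$ is real, and one vector $z$ serves a whole half.

The inverse in Equation (3) damps the directions shared by many covariates, as in linear mixed models (Kang et al. 2010), the lava estimator (Chernozhukov, Hansen, and Liao 2017) and spectral deconfounding. Deleting the diagonal is familiar from quadratic functionals (Bickel and Ritov 1988) and spectral clustering (Florescu and Perkins 2016). Here it permits regularisation at level $(ndJ)^{1/2}$ in place of $dJ$. The resulting matrix is indefinite, and the imaginary unit keeps the inverse bounded.

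We make the following assumptions.

(A1) $M^{-1}\le f\le M$ for a constant $M>1$, and $A\ge12M$.

(A2) Each $m_l$ satisfies $\|m_l\|_\infty\le L$, and $m_l^{(p-1)}$ is Lipschitz with constant $L$.

(A3) $\max_t\mathsf EY_t^2\le2$ and $|S|\le d_*^{1/2}$.

Constants $c,C>0$ depend only on $M,L,p,A$ and on any subscripts shown.

*Remark 3.1* Assumption (A1) leaves each covariate some variation of its own. It bounds univariate conditional densities, not the joint density of $\mathbf X_t$. The constant 2 in (A3) only fixes the scale.

**Theorem 3.1** *Suppose that (A1)–(A3) hold and $J\le n^{1/2}$. Put*

$$u_n=J^{-2p}+\frac1d+\Big(\frac J{nd}\Big)^{1/2}+\frac{J^{1/2}}n .$$

*For every $\epsilon>0$ there is $C_\epsilon$ such that, whenever $d_*\ge C_\epsilon$,*

$$P\{C_\epsilon^{-1}\lambda_l-C_\epsilon u_n\le\hat\lambda_l\le C_\epsilon(\lambda_l+u_n)\}\ge1-\epsilon\quad\text{for each } l,$$

*and $\mathsf E|\hat\lambda_l|\le Cu_n$ for each $l\notin S$.*

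From now on we take $J=\lceil(nd_*)^{1/(4p+1)}\rceil$. Then $u_n$ has the order of

$$\rho_{n,d}=d^{-1}+(nd_*)^{-2p/(4p+1)}.\tag{4}$$

## 4. Selection of significant variables

Consider first the significance of one variable, say the first. Let $\mathcal P_0$ consist of all models (1)–(2) that satisfy (A1)–(A3) with $1\notin S$. Let $\mathcal P_1(\lambda)$ consist of those with $\lambda_1\ge\lambda$ almost surely. The risk of a test $T\in\{0,1\}$ and the minimax risk are

$$R(T,\lambda)=\sup_{\mathcal P_0}P(T=1)+\sup_{\mathcal P_1(\lambda)}P(T=0),\qquad R(\lambda)=\inf_TR(T,\lambda).$$

Our test uses only the ordering of the empirical strengths. It sets $T_\alpha=1$ when

$$\#\{j\in D(1):\hat\lambda_j\ge\hat\lambda_1\}\le\alpha|D(1)|.\tag{5}$$

**Theorem 4.1** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that $R(T_{\epsilon/4},C_\epsilon\rho_{n,d})\le\epsilon$ whenever $d_*\ge C_\epsilon$.*

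*Remark 4.1* The proofs of Theorems 3.1 and 4.1 use only two features of Equation (2). The vector $\mathbf Y$ is a function of $\mathbf H$ and the columns in $S$, and $Y_t-m_l(X_{tl})$ does not involve the column $l$ under study. The other significant variables may therefore interact arbitrarily with each other and with the confounder.

Part of the converse holds in a smaller class, in which the loadings are sub-Gaussian.

(A4) There is a constant $\Lambda$ such that every variable of the form $\ell=\sum_tv_t\int\phi(x)f(x\mid h_t,\theta_1)\,\mathrm dx$, with fixed $h_t$, real $v_t$ and $\phi\in L_2[0,1]$, satisfies $(\mathsf E|\ell|^k)^{1/k}\le\Lambda k^{1/2}(\mathsf E\ell^2)^{1/2}$ for all $k\ge2$.

**Theorem 4.2** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following hold when $d_*$ is sufficiently large.*

(i) *$R(c_\epsilon/d)\ge1-\epsilon$.*

(ii) *If $d\ge n^{1/3}$, then*

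$$R\Big(c_\epsilon\frac{(nd_*)^{-2p/(4p+1)}}{\log^5(en/d_*)}\Big)\ge1-\epsilon .$$

*Both bounds remain true if the $H_t$ are required to be iid and $S\subset\{1\}$. In (ii) one may also require (A4) with $\Lambda=2$, and that $H_t$ be Gaussian of dimension at most $2+\log(n/d_*)$.*

For $d<n^{1/3}$, the first term of Equation (4) dominates. Theorems 4.1 and 4.2 therefore give the table in Section 1. In particular, for $d=n^\kappa$ with $\kappa>0$, the boundary is $n^{-e(\kappa)+o(1)}$, where

$$e(\kappa)=\min\Big\{\kappa,\ \frac{2p(1+\kappa)}{4p+1},\ \frac{4p}{4p+1}\Big\}.$$

The rate $n^{-4p/(4p+1)}$ is attained when $d/n$ is bounded away from zero, and by (ii) it is unattainable when $d/n\to0$.

For exact selection, we stabilise the strengths by the usual device of taking medians. Let $G$ be the least odd integer with $G\ge16\log d$. Compute Equation (3) on each of $G$ disjoint blocks of $\lfloor n/G\rfloor$ observations, keeping the same $J$. Let $\tilde\lambda_l$ be the positive part of the median of the $G$ values.

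Order these as $\tilde\lambda_{(1)}\ge\dots\ge\tilde\lambda_{(d)}$. The CUREST rule of Yang et al. (2016) selects the set $\hat S$ of the first $\hat s$ variables, where

$$\hat s=\max\Big\{k:\frac{\tilde\lambda_{(k)}}{\tilde\lambda_{(1)}+\dots+\tilde\lambda_{(k)}}>a_n\Big\},\tag{6}$$

with $\hat s=0$ if all the strengths vanish.

**Theorem 4.3** *Suppose that (A1)–(A4) hold, $|S|$ is bounded, $d\to\infty$ and $\log d=o(n^{1/5})$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme strengths in $S$, and write $a\ll b$ if $a/b\to0$ in probability.*

(i) *If $\rho_{n,d}\log^2d\ll t_n\ll\lambda_{\min}$, then $P(\{l:\tilde\lambda_l>t_n\}=S)\to1$. For empty $S$, only the first condition is needed.*

(ii) *If $S$ is nonempty and $\rho_{n,d}\log^2d\ll a_n\lambda_{\max}\ll\lambda_{\min}$, then $P(\hat S=S)\to1$.*

*Remark 4.2* Every selection rule yields a test of $1\notin S$. By Theorem 4.2(ii), the strength required in Theorem 4.3(i) is therefore optimal up to logarithmic factors when $d\ge n^{2p/(2p+1)}$ and $\Lambda\ge2$.

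The proof of Theorem 4.2 uses effects that depend on the loadings. The critical order $d\asymp n$ does not rely on this freedom.

**Theorem 4.4** *Restrict both hypotheses to nonrandom components and iid scalar Gaussian $H_t$. There is $c>0$ such that, for $d\le n$ and all large $n$,*

$$R\{c(n^3d)^{-p/(4p+1)}\}\ge1/3 .$$

## 5. Implementation

*Step 1.* Evaluate the spline basis, and sum the matrices $K_j$ over each half of the covariates.

*Step 2.* Solve the two $n\times n$ linear systems in Equation (3).

*Step 3.* For each $l$, compute $\hat\lambda_l=n^{-2}\{|\Phi_l^{\mathsf T}z|^2-\sum_t|z_t|^2|B(X_{tl})|^2\}$.

*Step 4.* To test a variable, apply rule (5). To select a set, run Steps 1–3 on the $G$ blocks and apply rule (6) to the medians.

*Remark 5.1* The procedure does not estimate the confounder or its dimension. The tuning uses $p$ and an upper bound for $M$. The level of the test (5) is at most $\alpha|D(1)|/(|D(1)|-|S|)$ for every choice of $J$ and $\gamma$.

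## 6. Discussion

For exchangeable covariates, hidden confounding of any form leaves the detection rate unchanged once $d$ is of order $n$. With fewer covariates, the effective sample size falls to $(nd)^{1/2}$, up to logarithms, until the identification error $d^{-1}$ takes over.

Two gaps remain. We have not determined the logarithmic factor in the middle regime. For nonrandom components and $d=o(n)$, Theorems 4.1 and 4.4 do not match, so in that narrower model we identify only the critical order of $d$. Model (1) also excludes lagged responses as covariates, and we have not examined finite-sample performance.

## Appendix

### A.1. Technical lemmas for the upper bounds

Let $\mathsf E_l$ denote expectation over $X_{1l},\dots,X_{nl}$, given $\mathbf H$, all the types and all the other columns. Put $\mu_l=\mathsf E_l\Phi_l$. When $l$ is fixed, write

$$B(X_{tl})=\nu_t+e_t,\qquad \nu_t=\mathsf E_lB(X_{tl}).$$

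A polynomial $\phi$ of degree less than $p$, on an interval of length $h$, satisfies $\sup\phi^2\le p^2h^{-1}\int\phi^2$. Together with (A1) and Bessel's inequality, this gives

$$|B(x)|^2\le p^2J,\qquad|\nu_t|^2\le M,\qquad \mathsf E_lB(X_{tl})B(X_{tl})^{\mathsf T}\preceq MI.\tag{A.1}$$

In particular, $K_l\succeq-p^2JI$.

**Lemma A.1** *For fixed $v\in\mathbb C^n$ and $a=\mu_l^{\mathsf T}v$,*

(i) $\mathsf E_l\,v^*K_lv\ge|a|^2-M|v|^2$;

(ii) $\mathsf E_l|v^*K_lv|\le C(|a|^2+J^{1/2}|v|^2)$;

(iii) $\mathsf E_l|K_lv|^2\le2Mn|a|^2+3M^2nJ|v|^2$.

*Proof* We have

$$v^*K_lv=|a|^2-\sum_t|v_t|^2|\nu_t|^2+2\operatorname{Re}\sum_t\bar v_te_t^{\mathsf T}(a-v_t\nu_t)+\sum_{t\ne t'}\bar v_tv_{t'}e_t^{\mathsf T}e_{t'}.$$

The last two terms are centred, which gives (i). By Equation (A.1), their variances are at most $8M|v|^2|a|^2+8M^2|v|^4$ and $2M^2J|v|^4$. This gives (ii).

For (iii), integrate the $t$th coordinate over $X_{tl}$ first:

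$$\mathsf E_l|(K_lv)_t|^2\le M\,\mathsf E_l\Big|\sum_{t'\ne t}v_{t'}B(X_{t'l})\Big|^2\le M\{|a-v_t\nu_t|^2+MJ|v|^2\}.$$

Now sum over $t$. ∎

**Lemma A.2** *Assume (A1), $J\le n^{1/2}$ and $d_*$ sufficiently large. Let $y\in\mathbb R^n$ be a function of $\mathbf H$ and the columns in a set $S'$, where $|S'|\le d_*^{1/2}$. For $l\notin S'$, let $z_l$ be the vector $z$ of Equation (3) with $y$ in place of $\mathbf Y$. Then*

$$\mathsf E|\mu_l^{\mathsf T}z_l|^2\le Cnu_n\,\mathsf E|y|^2.$$

*Proof* Let $D'$ consist of $l$ and the half not containing $l$. Put $K=\sum_{j\in D'}K_j$ and

$$w=(I+\mathrm iK/\gamma)^{-1}y,\qquad z_j=\{I+\mathrm i(K-K_j)/\gamma\}^{-1}y\quad(j\in D').$$

Both inverses have norm at most one. Since $(I+\mathrm iK/\gamma)(w-z_j)=-\mathrm iK_jz_j/\gamma$, we have $|w-z_j|\le|K_jz_j|/\gamma$. Also $K_j\succeq-\gamma I$. Expanding the quadratic form therefore gives

$$w^*K_jw\ge z_j^*K_jz_j-3|K_jz_j|^2/\gamma.$$

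For $j\notin S'$, the vector $z_j$ does not involve column $j$. Lemma A.1 and $\gamma\ge12Mn$ then yield

$$\mathsf E\,w^*K_jw\ge\tfrac12\mathsf E|\mu_j^{\mathsf T}z_j|^2-(M+9M^2nJ/\gamma)\mathsf E|y|^2.\tag{A.2}$$

On the other hand,

$$w^*Kw=y^{\mathsf T}K(I+K^2/\gamma^2)^{-1}y\le\gamma|y|^2/2.$$

Each $j\in S'\cap D'$ contributes at least $-p^2J|y|^2$ to the left side, and $J|S'|\le n$. Hence

$$\sum_{j\in D'\setminus S'}w^*K_jw\le C\gamma|y|^2.$$

This sum has at least $d/4$ terms, and by exchangeability they all have the same expectation. Taking $j=l$ in Equation (A.2), we obtain

$$\mathsf E|\mu_l^{\mathsf T}z_l|^2\le C(\gamma/d+1+nJ/\gamma)\,\mathsf E|y|^2.$$

The choice of $\gamma$ completes the proof. ∎

### A.2. Technical lemmas for the lower bounds

Write $\mathrm{TV}$ for total variation distance. The next lemma applies the erasure comparison of Polyanskiy and Wu (2020) to a testing problem.

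**Lemma A.3** *The vertices of a finite multigraph carry independent uniform signs $\sigma_u$. Some vertices are called roots and some edges are called special. Under $Q_1$, one observes the root signs and conditionally independent signs $O_e$, one for each edge $e=uv$, with means $\varepsilon_e\sigma_u\sigma_v$. The law $Q_0$ is the same, except that the means are zero on special edges.*

*Open each edge independently with probability $\varepsilon_e^2$, and merge all roots into one vertex. Then*

$$\mathrm{TV}(Q_0,Q_1)^2\le2P(\text{some special edge lies on an open cycle}).$$

*Proof* Let a uniform bit $V$ choose between $Q_0$ and $Q_1$. Put $\chi_e=\sigma_u\sigma_v$, multiplied by a further independent uniform sign if $e$ is special and $V=0$. Then $O_e$ can be generated from $\chi_e$ alone, with mean $\varepsilon_e\chi_e$.

Let $I$ denote mutual information. The strong data processing inequality for this binary symmetric channel (Evans and Schulman 1999) states that

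$$I(V;O_e\mid Z)\le\varepsilon_e^2\,I(V;\chi_e\mid Z)$$

whenever the channel noise is independent of $(V,\chi_e,Z)$. The right side is the information gained by seeing $\chi_e$ exactly when $e$ is open. By the chain rule, we may replace the $O_e$ one at a time by such observations without decreasing the information about $V$.

Suppose that every open special edge is a bridge of the merged open graph. Removing such an edge splits its component in two. Reverse all signs in a part that contains no root. This preserves the law of the signs and, among the open edges, changes the product on that edge only. The open $\chi_e$ and the root signs therefore have the same law for both values of $V$.

The information about $V$ is thus at most $\log2$ times the probability in the statement. By Pinsker's inequality, it is at least $\mathrm{TV}(Q_0,Q_1)^2/2$. ∎

We now construct the chain of confounders. Fix a smooth nonzero function $\psi$, supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. For $1\le k\le N$, let $\psi_k(x)=\psi(Nx-k+1)$, which is supported in the $k$th of $N$ equal cells.

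Let $H_t=(H_t^0,\dots,H_t^r)$ be iid standard Gaussian vectors, and let $g(H_t)=H_t^0$. For $h\in\mathbb R^{r+1}$, put

$$W(h)=(h^0-h^1,\ \dots,\ h^{r-1}-h^r,\ h^r)^{\mathsf T},\qquad \bar h=h\,1\{|h|\le\log n\}.$$

With $\mathbf c=(1,2,\dots,r+1)^{\mathsf T}$ and $\mathbf 1=(1,\dots,1)^{\mathsf T}$,

$$\mathbf c^{\mathsf T}W(h)=\mathbf 1^{\mathsf T}h,\qquad W(\mathbf 1)=(0,\dots,0,1)^{\mathsf T}.\tag{A.3}$$

A type is a list $\theta_j=(\eta_{j1},\dots,\eta_{jN})$ of vectors in $\mathbb R^{r+1}$, and

$$f(x\mid h,\theta_j)=1+b\sum_k\psi_k(x)\,\eta_{jk}^{\mathsf T}W(\bar h).\tag{A.4}$$

Let $P_1$ be the law of the data when $S=\{1\}$ and $m_1=b\sum_k\omega_k\psi_k$. Let $P_0$ be the law when $S$ is empty and each $\eta_{1k}$ is replaced by $\tilde\eta_k=\eta_{1k}+\omega_k\mathbf c$. We impose three conditions on the random coefficients.

(a) The pairs $(\eta_{1k},\omega_k)$ and the vectors $\eta_{jk}$, $j\ge2$, are all independent. The law of each pair is invariant under a joint change of sign. The law of each $\eta_{jk}$, $j\ge2$, is invariant under sign changes of single coordinates.

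(b) $|\omega_k|\le1$, and every $\eta_{jk}$ and $\tilde\eta_k$ has length at most $\log n$.

(c) The coordinates of each $\tilde\eta_k$, and of each $\eta_{jk}$ with $j\ge2$, are bounded in absolute value by independent variables whose fourth moments are at most 3.

**Lemma A.4** *Put $q=2r+2$ and $\vartheta=72q^4b^4nd/N$. Suppose that (a)–(c) hold, $d\le n$, $N\le n^{1/2}$, $r\le\log n$, $\vartheta\le1/3$ and $nb^4\log^8n\to0$. Then the densities (A.4) satisfy (A1) for large $n$, and*

$$\mathrm{TV}(P_0,P_1)\le(\vartheta^{r+2}n/d)^{1/2}+o(1).$$

*Proof* The first assertion follows from $|f-1|\le2b\log^2n\to0$.

*Step 1: absorbing the effect into the confounder.* Fix the coefficients and consider one row under $P_1$. Put $\tilde H=H+m_1(X_1)\mathbf 1$, so that $Y=\tilde H^0$. Let $\varphi$ be the standard Gaussian density. For $x$ in cell $k$ and $|h|\le\log n-1$, Equation (A.3) shows that the density of $(\tilde H,X_1)$ at $(h,x)$ is

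$$\begin{aligned}&\varphi(h-m_1(x)\mathbf 1)\,[1+b\psi_k(x)\eta_{1k}^{\mathsf T}W(h-m_1(x)\mathbf 1)]\\&\qquad=\varphi(h)\,[1+b\psi_k(x)\tilde\eta_k^{\mathsf T}W(h)+O(b^2\log^4n)].\end{aligned}$$

Given these values, the $X_j$ with $j\ge2$ are independent. Their densities are exactly

$$1+b\sum_k\psi_k(\cdot)\{\eta_{jk}^{\mathsf T}W(\bar h)-\eta_{jk}^r\,m_1(X_1)\}.\tag{A.5}$$

Define $P'$ like $P_0$, except that the covariates $j\ge2$ have the conditional densities (A.5). Given the coefficients, the squared Hellinger distance between single rows under $P_1$ and $P'$ is $O(b^4\log^8n+n^{-2})$. The last term covers the event $|h|>\log n-1$. The rows are conditionally independent, so $\mathrm{TV}(P_1,P')\to0$.

It remains to show that the last term in Equation (A.5) cannot be detected.

*Step 2: reduction to a graph.* Under both $P'$ and $P_0$, the cell $k_{tj}$ containing $X_{tj}$ is uniform. These cell indices are independent of one another and of all hidden variables. With probability at least $1-dNe^{-n/(3N)}$, no cell of any column contains more than $2n/N$ observations. Condition on cell indices with this property.

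Introduce three kinds of vertices:

- a *row vertex* $(t,i)$ for the sign of $H_t^i$, which is a root if $i=0$;
- a *column vertex* $(j,k,i)$ for the sign of $\eta_{jk}^i$, where $j\ge2$;
- a *target vertex* $k$ for a common sign multiplying $(\tilde\eta_k,\omega_k)$.

By (a), the hidden variables can be represented as independent uniform vertex signs times *amplitudes* that are independent of those signs.

Fix $(t,j)$ and put $k=k_{tj}$. The quantity $b\eta_{jk}^{\mathsf T}W(\bar H_t)$, with $\tilde\eta_k$ in place of $\eta_{1k}$ when $j=1$, is a sum of $q-1$ terms. Each has the form $\pm b\eta_{jk}^i\bar H_t^{i'}$ with $i'\in\{i,i+1\}$. For each term, draw an *ordinary* edge between its two vertices, and let $O_e$ have mean $q$ times that term.

For $j\ge2$, also draw a *special* edge from the target vertex $k'=k_{t1}$ to $(j,k,r)$. Let its sign have mean $-qb^2\eta_{jk}^r\omega_{k'}$. All these means lie in $[-1,1]$ for large $n$.

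Now generate $X_{t1}$, and then the other $X_{tj}$, within their cells from the densities

$$N\Big[1+\frac{\psi_k(x)}q\Big\{\sum_{e\ \text{ordinary}}O_e+O_{\text{special}}\,\psi_{k'}(X_{t1})\Big\}\Big].$$

Here only the edges belonging to $(t,j)$ are used, and the special term is absent for $j=1$. Recover $Y_t$ from the sign and amplitude of its root. This one mechanism turns $Q_1$ into $P'$ and $Q_0$ into $P_0$. Applying Lemma A.3 given the amplitudes, and then Jensen's inequality, it suffices to bound the probability of an open cycle through a special edge, averaged over the amplitudes.

*Step 3: counting cycles.* On a simple cycle, each vertex meets at most two edges. By (c), the probability that a given part of such a cycle is open is therefore at most a product of edge weights. The weight is $\tau=3q^2b^2$ for an ordinary edge and $\tau b^2$ for a special edge.

Put $x=4\tau n/N$. The total weights of the edges leaving one vertex are bounded as follows.

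| From | To | Total weight at most |
|---|---|---|
| column vertex | row vertices | $x$ |
| column vertex | target vertices | $b^2x/2$ |
| row vertex | column vertices | $2\tau d$ |
| row vertex | target vertices | $2\tau$ |
| target vertex | row vertices | $qx/2$ |
| target vertex | column vertices | $2\tau b^2nd/N\le1/4$ |

Two steps from a column vertex, through a row vertex, to a column vertex thus have total weight at most $2\tau dx=\vartheta$. All special edges together have weight at most $nd\tau b^2$.

Suppose that a special edge lies on an open cycle. Follow the cycle from the column end of this edge until it first reaches a target vertex or a root.

If a target vertex comes first, the probability is at most

$$nd\tau b^2\sum_{m\ge0}\vartheta^m\Big(\frac{b^2x}2+2\tau x\Big)\le Cn\tau b^2\to0 .$$

If a root comes first, the path has descended from level $r$ to level $0$. Each double step descends by at most one level, so such paths have total weight at most $\sum_{m\ge r}\vartheta^mx\le2\vartheta^rx$.

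In this second case, the cycle must also continue from the target end of the special edge. It does so either by an ordinary edge, or by a special edge followed by one more edge at a column vertex. These edges are distinct from those already counted, and their total weight is at most $qx/2+2x/4\le qx$. Since $qb^2\le\tau$, the second case has probability at most

$$nd\tau b^2\cdot2\vartheta^rx\cdot qx\le2nd\tau^2x^2\vartheta^r=\frac{\vartheta^{r+2}n}{2d}.$$

Lemma A.3 and Step 1 now give the result. ∎

### A.3. Proof of Theorem 3.1

Fix $l$ and write $\lambda=\lambda_l$, $\mathbf m=(m_l(X_{tl}))_{t\le n}$ and $\xi=\mathbf Y-\mathbf m$. Put

$$K=\sum_{j\notin D(l)}K_j,\qquad \mathbf R=(I+\mathrm iK/\gamma)^{-1},\qquad v=\mathbf R\xi,\qquad v'=\mathbf R\mathbf m.$$

The vector $\xi$ does not involve column $l$, and $\mathsf E|\xi|^2\le Cn$. Lemmas A.1 and A.2 give

$$\mathsf E|\mu_l^{\mathsf T}v|^2+\mathsf E|v^*K_lv|\le Cn^2u_n.\tag{A.6}$$

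For $l\notin S$, this proves the theorem. Let $l\in S$. All $O_P$ bounds below are uniform over the models considered.

Put $\hat\Delta=n^{-1}\Phi_l^{\mathsf T}v'$ and $\Delta=\mathsf E_l\hat\Delta$. The Cauchy–Schwarz inequality and (A1) give $|\Delta|\le M\lambda^{1/2}$.

*Fluctuation of $\hat\Delta$.* Write $\mathbf m=\bar{\mathbf m}+\zeta$ with $\bar{\mathbf m}=\mathsf E_l\mathbf m$, and put $U=\Phi_l-\mu_l$. Then

$$n(\hat\Delta-\Delta)=U^{\mathsf T}\mathbf R\bar{\mathbf m}+\mu_l^{\mathsf T}\mathbf R\zeta+\sum_t\mathbf R_{tt}(e_t\zeta_t-\mathsf E_le_t\zeta_t)+\sum_{t\ne t'}\mathbf R_{tt'}e_t\zeta_{t'}.$$

We have $|e_t|^2\le4p^2J$, $\bar m_t^2+\mathsf E_l\zeta_t^2\le M\lambda$, $\|\mu_l\|_F^2\le Mn$ and $\|\mathbf R\|\le1$. By independence over $t$, each of the four terms has second moment at most $CnJ\lambda$. Thus

$$|\hat\Delta-\Delta|=O_P\{(\lambda J/n)^{1/2}\}.\tag{A.7}$$

*Expansion of $\hat\lambda_l$.* Since $z=v+v'$,

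$$\hat\lambda_l=|\hat\Delta|^2+\frac{v^*K_lv}{n^2}+\frac2n\operatorname{Re}\{(\Phi_l^{\mathsf T}v)^*\hat\Delta\}-\frac1{n^2}\sum_t|B(X_{tl})|^2\{2\operatorname{Re}(\bar v_tv_t')+|v_t'|^2\}.$$

The last term is $O_P(\lambda^{1/2}J/n)$, because $\lambda\le L^2$. In the third term, write

$$(\Phi_l^{\mathsf T}v)^*\hat\Delta=(\mu_l^{\mathsf T}v)^*\hat\Delta+(U^{\mathsf T}v)^*\Delta+(U^{\mathsf T}v)^*(\hat\Delta-\Delta).$$

After division by $n$, the first part is $O_P\{(\lambda u_n)^{1/2}\}$ by Equations (A.6) and (A.7). The second is $O_P\{(\lambda/n)^{1/2}\}$, because $\mathsf E_l|(U^{\mathsf T}v)^*\Delta|^2\le M|v|^2|\Delta|^2$. The third is $O_P(\lambda^{1/2}J/n)$, because $\mathsf E_l|U^{\mathsf T}v|^2\le MJ|v|^2$. As $J^2/n^2\le1/n\le u_n$,

$$\hat\lambda_l=|\hat\Delta|^2+O_P\{u_n+(\lambda u_n)^{1/2}\}.\tag{A.8}$$

*Lower bound for $|\Delta|$.* The matrix $Q=\operatorname{Re}\mathbf R=(I+K^2/\gamma^2)^{-1}$ satisfies $0\preceq Q\preceq I$. Since $\int m_l=0$ and $f\ge M^{-1}$, each $m_l(X_{tl})$ has conditional variance at least $\lambda/M$. Hence

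$$\mathsf E_l\,\mathbf m^{\mathsf T}Q\mathbf m\ge\lambda\operatorname{tr}(Q)/M.$$

Let $\beta^{\mathsf T}B$ be the $L_2$ projection of $m_l$ on the spline space. Then $|\beta|\le\lambda^{1/2}$, and (A2) gives $\|m_l-\beta^{\mathsf T}B\|_2\le CJ^{-p}$ (de Boor 2001). Therefore

$$\lambda^{1/2}|\Delta|\ge\operatorname{Re}\beta^{\mathsf T}\Delta=\frac1n\mathsf E_l(\Phi_l\beta)^{\mathsf T}Q\mathbf m\ge\frac{\lambda\operatorname{tr}Q}{Mn}-CJ^{-p}\lambda^{1/2}.\tag{A.9}$$

Let $\|\cdot\|_*$ be the sum of singular values. Given $\mathbf H$, the $K_j$ are iid. Their mean is a positive semidefinite matrix of trace at most $Mn$, minus its diagonal, and so has $\|\cdot\|_*$ norm at most $2Mn$. Also $\mathsf E\|K_j\|_F^2\le M^2n^2J$. Applying $\|\cdot\|_*\le n^{1/2}\|\cdot\|_F$ to the centred sum,

$$\mathsf E\|K\|_*\le2Mnd+Mn(ndJ)^{1/2}\le n\gamma.$$

Since $(1+x^2)^{-1}\ge(1+|x|)^{-2}$, Jensen's inequality gives

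$$n^{-1}\operatorname{tr}Q\ge\{1+\|K\|_*/(n\gamma)\}^{-2}.$$

Thus $n/\operatorname{tr}Q=O_P(1)$. By Equations (A.7) and (A.9), for large $d_*$,

$$c_\epsilon\lambda^{1/2}-CJ^{-p}\le|\hat\Delta|\le C_\epsilon\lambda^{1/2}$$

with probability at least $1-\epsilon/2$. Substitute this into Equation (A.8), and use $(\lambda u_n)^{1/2}\le\delta\lambda+u_n/\delta$ with $\delta$ small. ∎

### A.4. Proof of Theorem 4.1

Write $D=D(1)$ and $\alpha=\epsilon/4$. At most $\alpha|D|$ indices in $D$ can satisfy the analogue of rule (5). The empirical strengths with indices in $D\setminus S$ are exchangeable. Under $\mathcal P_0$, the rejection probability is therefore at most $\alpha|D|/(|D|-|S|)\le\epsilon/2$.

Now consider $\mathcal P_1(\lambda)$, with $\lambda$ a large multiple of $u_n$. Theorem 3.1 gives $\hat\lambda_1\ge c_\epsilon\lambda$ with probability at least $1-\epsilon/4$. The expected number of $j\in D\setminus S$ with $\hat\lambda_j\ge c_\epsilon\lambda$ is at most $C|D|u_n/(c_\epsilon\lambda)$. If the multiple is large enough, this number exceeds $\alpha|D|/2$ with probability at most $\epsilon/4$. Finally, $|S|\le\alpha|D|/2$ for large $d$. Hence rule (5) rejects with probability at least $1-\epsilon/2$. ∎

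### A.5. Proof of Theorem 4.2

We use $R(\lambda)\ge1-\mathrm{TV}(P_0,P_1)$, which holds whenever $P_0\in\mathcal P_0$ and $P_1$ is a mixture of members of $\mathcal P_1(\lambda)$. In each construction, $\mathsf Eg(H_t)^2=1$ and $\|m_1\|_\infty\to0$, so (A3) holds for large $d_*$.

*Part (i).* Let $\phi(x)=(x-1/2)\log M$. Let $U$ be uniform on $[0,1]$, and let $E$ be independent of $U$ with density $e^{-|x|}/2$. For $\varsigma=\pm1$, the law of $Z=E+\varsigma\phi(U)$ does not depend on $\varsigma$. The conditional density $f_\varsigma(x\mid z)$ of $U$ given $Z=z$ is proportional to $e^{-|z-\varsigma\phi(x)|}$, and so lies in $[M^{-1},M]$.

Put $k_0=\lceil d/\epsilon\rceil$. Let $H_t$ consist of $k_0$ independent copies $Z_t^k$ of $Z$, independently over $t$. Let

$$g(H_t)=a\sum_kZ_t^k,\qquad a=(k_0\mathsf EZ^2)^{-1/2}.$$

A type is a uniform pair $(k,\varsigma)$, and it produces the density $f_\varsigma(\cdot\mid Z_t^k)$. Under the null hypothesis, $S$ is empty. Under the alternative, $m_1=-2a\varsigma\phi$ when $\theta_1=(k,\varsigma)$. This function has strength at least $c_\epsilon/d$ and satisfies (A2) for large $d$.

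With probability at least $1-\epsilon$, no other type has the same index $k$ as $\theta_1$. On this event, $Z_t^k$ affects only $X_{t1}$ and $Y_t$. Moreover,

$$(X_{t1},\ Z_t^k-2\varsigma\phi(X_{t1}))\quad\text{has the law of}\quad(U,\ E-\varsigma\phi(U)).$$

The alternative with sign $\varsigma$ thus produces exactly the data of the null hypothesis with sign $-\varsigma$. Averaging over $\varsigma$ gives $\mathrm{TV}\le\epsilon$.

*Part (ii), $n^{1/3}\le d\le n$.* Use the chain construction with

$$r=\lceil\log(n/d)\rceil,\qquad N=\lfloor(nd)^{1/(4p+1)}\rfloor,\qquad b=c_1N^{-p}/q.$$

Let the $\eta_{jk}$ be iid copies of $\Gamma1\{|\Gamma|\le\log n\}$, where $\Gamma$ is standard Gaussian in $\mathbb R^{r+1}$. Put

$$s_k=\frac{\mathbf c^{\mathsf T}\eta_{1k}}{|\mathbf c|},\qquad\omega_k=-\frac{2s_k}{|\mathbf c|}\,1\{|s_k|\le1/2\}.$$

The map $\eta_{1k}\mapsto\tilde\eta_k$ reflects a symmetric slab in the hyperplane orthogonal to $\mathbf c$ and fixes its complement. It therefore preserves the law of $\eta_{1k}$. Consequently all $d$ types are iid under $P_0$, so $P_0\in\mathcal P_0$. Conditions (a)–(c) also follow.

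We have $\vartheta\le Cc_1^4$, $N\le n^{2/5}$ and $nb^4\le CN/d\le Cn^{-1/15}$. For small $c_1$, we have $\vartheta\le1/3$ and hence $\vartheta^r\le d/n$. Lemma A.4 gives

$$\mathrm{TV}(P_0,P_1)\le\vartheta+o(1)\le\epsilon/2$$

once $c_1$ is small enough.

Since $\|m_1^{(p)}\|_\infty\le c_1\|\psi^{(p)}\|_\infty$, Assumption (A2) holds for small $c_1$. Also $|\mathbf c|^2\le q^3$. Chebyshev's inequality then shows that, with probability tending to one,

$$\lambda_1=\frac{b^2\int\psi^2}N\sum_k\omega_k^2\ge\frac{cb^2}{|\mathbf c|^2}\ge\frac{c\,c_1^2N^{-2p}}{q^5}.$$

For the exceptional values of $\theta_1$, replace $m_1$ by $b\sum_k\psi_k$. This changes $P_1$ by $o(1)$ in total variation and makes the bound on $\lambda_1$ hold surely. Since $q\le4\log(en/d)$, the stated rate follows.

It remains to check (A4). Each variable $\ell$ has the form $a_0+\sum_ka_k^{\mathsf T}\eta_{1k}$. Put $\sigma^2=\sum_k|a_k|^2$. Then $\mathsf E\ell^2\ge a_0^2+\sigma^2/2$ for large $n$. Symmetric truncation of independent symmetric summands does not increase the moments of their sum, so $(\mathsf E|\ell|^k)^{1/k}\le|a_0|+k^{1/2}\sigma$. This gives (A4) with $\Lambda=2$.

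*Part (ii), $d>n$.* This is Ingster's classical argument. Take $f\equiv1$ and $g(H_t)=H_t\sim N(0,1)$. Let $m_\omega=b\sum_k\omega_k\psi_k$ with independent uniform signs $\omega_k$, where $N=\lfloor n^{2/(4p+1)}\rfloor$ and $b=c_1N^{-p}$. For an independent copy $\omega'$, the $\chi^2$ divergence of the mixture from the null law satisfies

$$1+\chi^2=\mathsf E\Big(\int e^{m_\omega m_{\omega'}}\Big)^n\le\mathsf E\exp\Big(n\int m_\omega m_{\omega'}+nb^4\Big)\le\exp\Big(\frac{n^2b^4}{2N}+nb^4\Big).$$

The right side is arbitrarily close to one for small $c_1$, and the strength $b^2\int\psi^2$ has order $n^{-4p/(4p+1)}$. ∎

### A.6. Proof of Theorem 4.3

Let $n'=\lfloor n/G\rfloor$. For large $n$ we have $J\le(n')^{1/2}$, so the preceding results apply to every block, and $u_{n'}\le CG\rho_{n,d}$. Constants may now depend on $\Lambda$.

Fix one half $D$ of the covariates. Let $\mathcal G$ be generated by $\mathbf H$ and the columns outside $D\setminus S$. The vector $z^{(a)}$ computed for this half on block $a$ is $\mathcal G$-measurable. For $j\in D\setminus S$, the variable

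$$\beta_a=(n')^{-2}\big\{\mathsf E\big(|\mu_j^{(a)\mathsf T}z^{(a)}|^2\mid\mathcal G\big)+J^{1/2}|z^{(a)}|^2\big\}$$

does not depend on $j$. By Lemma A.2, the average $\bar\beta$ over blocks is $O_P(u_{n'})$.

Apply (A4), with $k=8\log d$, to the real and imaginary parts of each coordinate of $\mu_j^{(a)\mathsf T}z^{(a)}$. Minkowski's and Markov's inequalities show that, with probability at least $1-Gd^{-3}$,

$$(n')^{-2}|\mu_j^{(a)\mathsf T}z^{(a)}|^2\le C\beta_a\log d\quad\text{for all }a\text{ and all }j\in D\setminus S.$$

Condition on $\mathcal G$ and on types for which this holds. For each $j\in D\setminus S$, the block statistics $\hat\lambda_j^{(a)}$ are then independent, and Lemma A.1(ii) gives $\mathsf E_j|\hat\lambda_j^{(a)}|\le C_1\beta_a\log d$. The expected number of blocks with $|\hat\lambda_j^{(a)}|>4C_1\bar\beta\log d$ is thus at most $G/4$. By Hoeffding's inequality, this number reaches $G/2$ with probability at most $e^{-G/8}\le d^{-2}$. A union bound over $j$ and over the two halves yields

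$$\max_{j\notin S}\tilde\lambda_j=O_P(\rho_{n,d}\log^2d).\tag{A.10}$$

For $l\in S$, the two-sided bound of Theorem 3.1 fails on each block with probability at most $\epsilon$. By Markov's inequality, it holds on more than half of the blocks, and hence for the median, with probability at least $1-2\epsilon$. Since $u_{n'}\ll\lambda_{\min}$, both $\tilde\lambda_l/\lambda_l$ and its reciprocal are $O_P(1)$. As $|S|$ is bounded, this and Equation (A.10) prove (i).

For (ii), the same bounds show that the variables in $S$ occupy the first $|S|$ places with probability tending to one. The ratios in Equation (6) are nonincreasing in $k$. The reciprocal of the ratio at $k=|S|$ is $O_P(\lambda_{\max}/\lambda_{\min})=o_P(a_n^{-1})$. The ratio at $k=|S|+1$ is $O_P(\rho_{n,d}\log^2d/\lambda_{\max})=o_P(a_n)$. Hence $P(\hat S=S)\to1$. ∎

### A.7. Proof of Theorem 4.4

Use the chain construction with $r=0$, $N=\lfloor(n^3d)^{1/(8p+2)}\rfloor$ and $b=c_1N^{-p}$. With probability $1/2$, a type has all $\eta_{jk}=0$. Otherwise its $\eta_{jk}$ are independent uniform signs.

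Under the null hypothesis, $S$ is empty. As the alternative, take the uniform mixture over the nonrandom functions $b\sum_k\omega_k\psi_k$ with $\omega_k=\pm1$. Each satisfies (A2) for small $c_1$ and has strength of order $(n^3d)^{-p/(4p+1)}$.

Condition on which of the types $\theta_2,\dots,\theta_d$ are zero. Lemma A.4, with $\eta_{1k}=0$ and $\tilde\eta_k=\omega_k$, compares the alternative given $\theta_1=0$ with the null hypothesis given $\theta_1\ne0$. Here $\vartheta\le Cc_1^4(d/n)^{1/2}$, $N\le n^{2/5}$ and $nb^4\le Cn^{-1/10}$. These two conditional laws are therefore within $Cc_1^4+o(1)$ in total variation.

Each conditioning event has probability $1/2$. The risk of every test is thus at least $\{1-Cc_1^4-o(1)\}/2$, which exceeds $1/3$ for small $c_1$ and large $n$. ∎
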